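# How Many Measurements Can a Restricted Isometry Save When $n\le 4k$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several guarantees for recovering $k$-sparse signals by $l_p$-minimization treat $m\times n$ matrices with $n\le 4k$ as a special case. We ask how large $n-m$ can be under their hypotheses, and we find a jump at $\Delta(1/2)=0.8668\ldots$. If $n\le4k$ and $\delta_{2k}\le\delta<\Delta(1/2)$, then $n-m$ is bounded by a constant depending only on $\delta$. For every larger $\delta$, a fixed fraction of the measurements can be saved when $n=4k$.

For a general ratio $\rho=2k/n$, there are two thresholds $\Delta_0(\rho)\le\Delta(\rho)$, the second of which is explicit. The largest saving is bounded below the first threshold and linear in $n$ above the second. Between them it is sublinear but at least a power of $n$. The thresholds coincide when $n\le4k$. As $\rho\to0$ they have different orders, $\rho\sqrt{\ln(1/\rho)}$ and $\rho\ln(1/\rho)$, and tight frames cannot reach the intermediate regime.

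## I. Introduction

Compressed sensing seeks a $k$-sparse vector $x\in\mathbb R^n$ from data $y=Ax+e$, where $A\in\mathbb R^{m\times n}$ and $\|e\|_2\le\epsilon$. For $p\in(0,1]$, a standard estimate is a solution of
$$\min_{v}\|v\|_p\quad\text{subject to}\quad\|y-Av\|_2\le\epsilon. \tag{1}$$
Guarantees for (1) are often expressed through the restricted isometry constant (RIC) $\delta_s$ of $A$ [1]. This is the least $\delta$ such that
$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2\quad\text{for all $s$-sparse }v. \tag{2}$$

For $p=1$, Mo and Li [2] obtained an improved condition in the special case $n\le4k$, and Cai and Zhang [3] proved that $\delta_{2k}<1/\sqrt2$ suffices for all $n$. Wen, Li and Zhu [4] studied $\delta_{2k}\in[1/\sqrt2,1)$. For $n\le4k$ they proved stable recovery whenever $p\le\frac{3+2\sqrt2}{2}(1-\delta_{2k})$. Zhang and Li [5] later proved it for all $n$ under the condition
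$$\delta_{2k}<\frac{\eta}{2-p-\eta},\qquad\text{where }\eta>0\text{ solves }\ \frac p2\eta^{2/p}+\eta=1-\frac p2 . \tag{3}$$
The examples of Davies and Gribonval [6] show that (3) cannot be improved uniformly in $k$.

These results take the matrix as given. When $n\le4k$, however, (2) constrains at least half of the columns at a time. Does any matrix that satisfies these hypotheses compress the signal? More precisely, how large can $n-m$ be for given $\delta_{2k}$ and $k/n$?

The usual bounds of order $k\ln(n/k)$ on $m$, see [7], cannot distinguish $m=n-1$ from $m=0.99n$ when $k/n$ is fixed. The finer estimates in [8] concern Gaussian matrices. The closest work we know treats other properties of nearly square matrices:

- Schneider [9] and Linial and Novik [10] studied neighborly centrally symmetric polytopes with few vertices, which correspond to $l_1$ recovery.
- Dwork, McSherry and Talwar [11] found the threshold $k/n\approx0.239$ for $l_1$ recovery with a Gaussian null space. Wang, Xu and Tang [12] found its $l_p$ analogue as $m/n\to1$.
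- Bukh and Cox [13] studied the smallest coherence when $n-m$ is fixed.

Exact recovery depends only on the null space, whereas the RIC depends on the whole Gram matrix. This extra freedom is the main difficulty here.

In this paper we determine, over all matrices, the value of the RIC at which a linear saving becomes possible. We show that for $n\le4k$ the saving is bounded below this value. We also show that the corresponding statement is false when $n/k$ is large.

Section II states the results, Section III proves them, and Section IV lists what remains open. Two lemmas on Hermite expansions are proved in the appendices.

## II. Main Results

### A. Preliminaries

Fix $\rho,\delta\in(0,1)$ and write $s=\lceil\rho n\rceil$. Define
$$r_n(\rho,\delta)=\max\{n-m:\ \text{some }A\in\mathbb R^{m\times n}\text{ has }\delta_s\le\delta\}.$$
The RIC depends only on $G=A^TA$, and a positive semidefinite matrix of rank $m$ is the Gram matrix of a matrix with $m$ rows. Hence $r_n(\rho,\delta)$ is also the largest nullity of a matrix with $n$ columns and $\delta_s\le\delta$.

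Let $g$ be a standard normal variable, and define $t=t(\rho)$ by $\mathbb P(|g|>t)=\rho$. Put
$$\tau=\tau(\rho)=\mathbb E\,g^2\mathbf 1_{|g|>t}=\rho+\sqrt{2/\pi}\;te^{-t^2/2},\qquad \Delta(\rho)=\frac{\tau}{2-\tau}. \tag{4}$$
In particular, $\tau(1/2)=0.92867\ldots$ and $\Delta(1/2)=0.86684\ldots$. Finally, let
$$\Delta_0(\rho)=\inf\{\delta:\ \sup_n r_n(\rho,\delta)=\infty\}.$$
By definition, the saving is bounded when $\delta<\Delta_0(\rho)$.

### B. General Case

**Theorem 1.** *Let $\rho,\delta\in(0,1)$. The following hold, with $c>0$ depending only on $\rho$ and $\delta$.*

(a) *If $\delta>\Delta(\rho)$, then $r_n(\rho,\delta)\ge cn$ for all large $n$. In particular, $\Delta_0(\rho)\le\Delta(\rho)$.*

(b) *If $\delta<\Delta(\rho)$, then $r_n(\rho,\delta)=o(n)$.*

(c) *If $\delta>\Delta_0(\rho)$, then $r_n(\rho,\delta)\ge n^c$ for all large $n$.*

Part (a) follows from the standard random subspace construction. Part (b) says that no matrix improves on its threshold. Part (c) turns any unbounded saving into a polynomial one, at an arbitrarily small cost in $\delta$.

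The next result shows that the range between the two thresholds can be nonempty.

**Theorem 2.** *For $0<\rho\le1/2$,*
$$\sqrt{\frac{\tau(\rho/2)}{\lceil2/\rho\rceil}}\ \le\ \Delta_0(\rho)\ \le\ 2\sqrt e\,\rho\sqrt{\ln(1/\rho)}. \tag{5}$$
*Consequently, as $\rho\to0$,*
$$\Delta_0(\rho)\asymp\rho\sqrt{\ln(1/\rho)},\qquad\text{whereas}\qquad\Delta(\rho)\sim\rho\ln(1/\rho).$$

**Remark 1.** Call $A$ a tight frame if its rows are orthogonal and of equal length. Tight frames with $\delta_s\le\delta<\Delta(\rho)$ have bounded nullity for every $\rho$, as we show in Section III-B. Thus, among matrices with growing nullity, tight frames miss the best RIC by a factor of order $\sqrt{\ln(1/\rho)}$ for small $\rho$.

### C. Special Case: $n\le4k$

In this case the intermediate regime disappears.

**Theorem 3.** *If $0.48\le\rho<1$, then $\Delta_0(\rho)=\Delta(\rho)$.*

Since $n\le4k$ implies $2k\ge\lceil n/2\rceil$, Theorems 1 and 3 answer our question.

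**Corollary 1.** *For each $\delta<\Delta(1/2)$ there is a constant $C(\delta)$ such that every $A\in\mathbb R^{m\times n}$ with $2k\le n\le4k$ and $\delta_{2k}\le\delta$ satisfies*
$$m\ge n-C(\delta).$$
*For each $\delta>\Delta(1/2)$ there is $c>0$ such that, for all large $k$, some matrix with $n=4k$ and $m\le(1-c)n$ has $\delta_{2k}\le\delta$.*

We now apply this to (1). The bound in (3) exceeds $\Delta(\rho)$ exactly when $\eta>\tau(1-p/2)$, that is, when
$$\frac p2\Big(1-\frac p2\Big)^{2/p-1}\tau^{2/p}<1-\tau. \tag{6}$$
The left side increases with $p$. For $\rho=1/2$, equality holds at $p_0=0.468\ldots$.

**Corollary 2.** *Let $n=4k$. If $p_0<p\le1$, every matrix satisfying (3) has $m\ge n-C_p$. If $0<p<p_0$, then for all large $k$ some matrix satisfying (3) has $m\le(1-c_p)n$. The positive constants $C_p$ and $c_p$ depend only on $p$.*

Thus, when $n\le4k$, the sharp conditions for $l_1$- and $l_{1/2}$-minimization apply only to matrices within a bounded number of rows of being square. For the condition of [4], the dividing exponent is $\frac{3+2\sqrt2}{2}(1-\Delta(1/2))=0.388\ldots$. For $p=1$ and general $\rho$, equality in (6) occurs at $n/k\approx5.78$. This is the ratio beyond which $\delta_{2k}<1/\sqrt2$ permits a linear saving.

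## III. Proofs

For functions on $\mathbb R^d$, the symbols $\mathbb E$ and $\|\cdot\|$ refer to the standard Gaussian measure $\gamma$ and to $L^2(\gamma)$. For matrices, $\|\cdot\|$ is the operator norm.

We write $F_l$ for the Hermite component of $F$ of degree $l$. When $d=1$, $H_l$ is the orthonormal Hermite polynomial and $\hat f(l)=\mathbb E fH_l$. If $g,g'$ are jointly Gaussian standard vectors with $\mathbb E\,g g'^T=qI$, Mehler's formula gives
$$\mathbb E\,F(g)F(g')=\sum_{l\ge0}q^l\|F_l\|^2. \tag{7}$$
The associated Markov operator is $T_qF=\sum_l q^lF_l$.

Let $\|v\|_{[s]}$ be the Euclidean norm of the $s$ entries of $v$ that are largest in modulus. For every $\theta\ge0$,
$$\|v\|_{[s]}^2\le s\theta+\sum_i(v_i^2-\theta)_+ . \tag{8}$$

We use three known results.

**Lemma 1** (Gordon [14]). *Let $W$ be an $n\times r$ standard Gaussian matrix with $r\le n$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. Then*
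$$\mathbb E\max_{\|u\|_2=1}\|Wu\|_{[s]}\le\mathbb E\|g\|_{[s]}+\sqrt r,\qquad \mathbb E\min_{\|u\|_2=1}\|Wu\|_2\ge\sqrt n-\sqrt r.$$

**Lemma 2** (symmetrization and contraction [15]). *Let $x_1,\dots,x_n$ be i.i.d., let $\xi_i$ be independent random signs, and let $h$ range over a separable class of integrable functions. Then*
$$\mathbb E\sup_h\Big|\sum_i\big(h(x_i)_+-\mathbb Eh_+\big)\Big|\le4\,\mathbb E\sup_h\Big|\sum_i\xi_ih(x_i)\Big|.$$

**Lemma 3** (Beckner [16]). *Let $0<c<1$ and $u=1+c^2$. On $\{-1,1\}^d$ with the uniform measure, the operator that multiplies each Walsh function of degree $l$ by $(\mathrm ic)^l$ is a contraction from $L^u$ to $L^{u/(u-1)}$.*

### A. A Gaussian Model for Large Null Spaces

Call a sequence of matrices *admissible* if each has $\delta_s\le\delta$ and the nullity $r$ tends to infinity. We suppress the index of the sequence. Splitting a vector into $\lceil1/\rho\rceil$ pieces that are $s$-sparse shows that $\|G\|\le M:=2\lceil1/\rho\rceil$.

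Let $\Pi$ be the orthogonal projector onto the null space. Write
$$\frac nr\Pi_{ij}=\sigma_i\sigma_jR_{ij},$$
where $\sigma_i\ge0$ and $R$ is a correlation matrix. If $\sigma_i=0$, take $R_{ij}=0$ for $j\ne i$. From $\operatorname{tr}\Pi=r$ and $\Pi^2=\Pi$ we get
$$\sum_i\sigma_i^2=n,\qquad\sum_j\sigma_j^2R_{ij}^2\le\frac nr\quad\text{for all }i. \tag{9}$$

For $l\ge0$, the matrix $C_l=(\sigma_i\sigma_jR_{ij}^l)$ is positive semidefinite with trace $n$. After passing to a subsequence, all of the following limits exist:
$$\lambda_l=\lim\frac1n\operatorname{tr}(GC_l)\in[0,M],\qquad\mu=\lim\frac1n\sum_i\sigma_i^2G_{ii}\in[1-\delta,1+\delta].$$
Since $G\Pi=0$, we have $\lambda_1=0$. Define the bounded quadratic form
$$Q(F)=\sum_l(\lambda_l-\mu)\|F_l\|^2.$$

**Lemma 4.** *Let $d\ge1$, let $\omega:\mathbb R^d\to[0,1]$ satisfy $\mathbb E\omega\le\rho$, and suppose $\mathbb E\omega f^2<\infty$. Then*
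$$(1-\delta-\mu)\,\mathbb E\omega f^2\le Q(\omega f)\le(1+\delta-\mu)\,\mathbb E\omega f^2. \tag{10}$$
*In particular, if $d=1$, $f\in L^2(\gamma)$ and $\gamma(f\ne0)\le\rho$, then*
$$(1-\delta)\|f\|^2\le\sum_l\lambda_l\hat f(l)^2\le(1+\delta)\|f\|^2. \tag{11}$$

*Proof.* By continuity we may assume that $f$ is bounded and $\mathbb E\omega<\rho$. Take jointly Gaussian vectors $g_1,\dots,g_n\in\mathbb R^d$ with mean zero and $\mathbb Eg_ig_j^T=R_{ij}I$. Given these, let $\chi_i$ be independent Bernoulli variables with means $\omega(g_i)$. Set
$$X_i=n^{-1/2}\sigma_i\chi_if(g_i).$$
Then $\|X\|_2\le\|f\|_\infty$ and $\mathbb E\|X\|_2^2=\mathbb E\omega f^2$. Put $F=\omega f$. Applying (7) to the off-diagonal terms and correcting the diagonal gives
$$\mathbb EX^TGX\ \longrightarrow\ \sum_l\lambda_l\|F_l\|^2+\mu\big(\mathbb E\omega f^2-\|F\|^2\big)=Q(F)+\mu\,\mathbb E\omega f^2 .$$

Let $S=\{i:\sigma_i^2\ge r^{-1/2}\}$, and let $X_S$ be the restriction of $X$ to $S$. Then $\|X-X_S\|_2^2\le r^{-1/2}\|f\|_\infty^2$. By (9) and Cauchy–Schwarz, $\sum_{j\in S}|R_{ij}|\le nr^{-1/4}$. By (7), $\operatorname{Cov}(\chi_i,\chi_j)\le|R_{ij}|$.

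Hence $\sum_{i\in S}\chi_i$ has mean at most $n\mathbb E\omega$ and variance at most $n^2r^{-1/4}$. So $X_S$ is $s$-sparse with probability tending to one. Apply (2) on this event and take expectations. Since $X$ and $G$ are bounded, the limit is (10). Taking $\omega=\mathbf 1_{f\ne0}$ gives (11). $\square$

From now on, let
$$z(x)=x\mathbf 1_{|x|\le t},\qquad J=\{3,5,7,\dots\},\qquad b_l=(\lambda_l-1-\delta)\,\hat z(l)^2 .$$
Note that $\sum_l|b_l|<\infty$.

**Lemma 5.** *If $\sum_{l\in J}b_l\le0$, then $\delta\ge\Delta(\rho)$.*

*Proof.* The odd function $f=H_1-z$ has $\gamma(f\ne0)=\rho$ and $\|f\|^2=\hat f(1)=\tau$. For $l\in J$ we have $\hat f(l)=-\hat z(l)$, so $\sum_J\hat z(l)^2=\tau-\tau^2$. By (11) and $\lambda_1=0$,
$$(1-\delta)\tau\le\sum_{l\in J}\lambda_l\hat z(l)^2\le(1+\delta)\tau(1-\tau).$$
This rearranges to $\delta\ge\tau/(2-\tau)$. $\square$

### B. Proof of Theorem 1 and Theorem 2

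We first verify the hypothesis of Lemma 5 when the nullity is linear.

**Lemma 6.** *If $n/r\le b$ along an admissible sequence, for a constant $b$, then $\lambda_l\le1+\delta$ for all $l\ge2$.*

*Proof.* The entries of $C=C_l$ are bounded in modulus by those of $B=(\sigma_i\sigma_jR_{ij}^2)$. By (9), $B\sigma\le b\sigma$ entrywise. The Schur test, on the indices with $\sigma_i>0$, gives $\|B\|\le b$. In particular, $\sum_{i,j}B_{ij}\le bn$.

Fix $\varepsilon>0$, and obtain $C'$ from $C$ by deleting the entries of modulus less than $\varepsilon$. Then
$$\|C\|\le b,\qquad\|C'\|\le b,\qquad\|C-C'\|_F^2\le\varepsilon bn.$$
Each column of $C'$ has at most $b^2/\varepsilon^2$ nonzero entries.

Fix $\zeta>0$ and a real polynomial $\phi$ with $|\phi(x)^2-x|\le\zeta$ on $[0,b]$. The columns of the symmetric matrix $\phi(C')$ have boundedly many nonzero entries, so they are $s$-sparse for large $n$. With $G'=G-(1+\delta)I$, summing (2) over these columns gives
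$$\operatorname{tr}\big(G'\phi(C')^2\big)\le0.$$
Telescoping powers gives $\|\phi(C)^2-\phi(C')^2\|_F\le L\|C-C'\|_F$, where $L$ depends only on $\phi$ and $b$. Since $\|G'\|\le M$,
$$\frac1n\operatorname{tr}(G'C)\le M\zeta+ML\sqrt{\varepsilon b}.$$
Take the limit along the sequence, then let $\varepsilon\to0$, and finally let $\zeta\to0$. $\square$

*Proof of Theorem 1(a).* Put $\tau'=2\delta/(1+\delta)$, so that $\tau'>\tau$. Inequality (8) with $\theta=t^2$ gives $\mathbb E\|g\|_{[s]}^2\le n\tau+t^2$. By Lemma 1, there is a realization of $W$ of rank $r$ such that every $h$ in its range satisfies
$$\|h\|_{[s]}\le\frac{\sqrt{n\tau+t^2}+\sqrt r}{\sqrt n-\sqrt r}\,\|h\|_2.$$
For $r=\lceil cn\rceil$ with $c$ small and $n$ large, the factor is at most $\sqrt{\tau'}$. The projector $\Pi$ onto this range then satisfies $\|\Pi v\|_2^2\le\tau'\|v\|_2^2$ for all $s$-sparse $v$. Hence $G=(1+\delta)(I-\Pi)$ has nullity $r$ and $\delta_s\le\delta$. $\square$

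*Proof of Theorem 1(b).* If $r_n(\rho,\delta)$ is not $o(n)$, there is an admissible sequence with $n/r$ bounded. Lemmas 6 and 5 give $\delta\ge\Delta(\rho)$. $\square$

*Proof of Remark 1.* Suppose that an admissible sequence of tight frames has $\delta<\Delta(\rho)$. By Theorem 1(b), eventually $r<s$, so some nonzero $s$-sparse vector is orthogonal to the null space. Since $G$ is a multiple of $I-\Pi$, this forces $\|G\|\le1+\delta$. Thus all $\lambda_l\le1+\delta$, contradicting Lemma 5. $\square$

*Proof of Theorem 1(c).* Suppose that an admissible sequence exists for some $\delta$, and let $0<\varepsilon<(1-\delta)/2$. It suffices to show that $r_n(\rho,\delta+2\varepsilon)$ is eventually at least a positive power of $n$. We truncate the Gaussian model and then sample it.

*Step 1: truncation.* Let $\mathcal B$ be the set of functions $\omega f$ on $\mathbb R^d$ with $0\le\omega\le1$, $\mathbb E\omega\le\rho$ and $\mathbb E\omega f^2\le1$. This is a continuous version of the unit ball of the $k$-support norm [17].

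Equivalently, $F\in\mathcal B$ if $\mathbb E(F^2/\omega)\le1$ for some such $\omega$, with $0/0=0$. The map $(F,\omega)\mapsto F^2/\omega$ is jointly convex. Hence $\mathcal B$ is convex and, by Jensen's inequality, invariant under $T_q$. It lies in the unit ball of $L^2(\gamma)$. Since $|\mu-1|\le\delta$, (10) gives $|\mu+Q(F)-1|\le\delta$ on $\mathcal B$.

Choose $q\in(0,1)$ and an integer $D\ge1$ with $M(1-q^2)\le\varepsilon$ and $Mq^{2D}\le\varepsilon$. Put $\kappa_1=-\mu$, and put $\kappa_l=q^{2l}(\lambda_l-\mu)$ for the other $l\le D$. Then $-\mu\le\kappa_l\le M$. Comparison with $Q(T_qF)$ gives, for every $d$,
$$\Big|\mu+\sum_{l\le D}\kappa_l\|F_l\|^2-1\Big|\le\delta+\varepsilon\qquad(F\in\mathcal B).$$

Take $d=\lfloor n^{1/(3D)}\rfloor$. Let $\Phi:\mathbb R^d\to\mathbb R^N$ list the orthonormal product Hermite polynomials of degree at most $D$, so that $N=O(n^{1/3})$. Let $K$ be the diagonal matrix with entry $\kappa_l$ at each polynomial of degree $l$. The closure $\mathcal K$ of $\{\mathbb EF\Phi:F\in\mathcal B\}$ is a convex subset of the unit ball of $\mathbb R^N$, and
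$$|\mu+w^TKw-1|\le\delta+\varepsilon\qquad(w\in\mathcal K). \tag{12}$$

*Step 2: sampling.* Draw $x_1,\dots,x_n$ independently from $\gamma$. Write $Y_a=\langle a,\Phi\rangle$ and
$$Z=\sup_{\|a\|_2=1,\ 0\le\theta\le1/\rho}\Big|\frac1n\sum_i(Y_a(x_i)^2-\theta)_+-\mathbb E(Y_a^2-\theta)_+\Big|.$$
By Lemma 2,
$$\mathbb EZ\le\frac4n\,\mathbb E\Big\|\sum_i\xi_i\Phi(x_i)\Phi(x_i)^T\Big\|_F+\frac4{\rho\sqrt n}\le\frac4{\sqrt n}\Big((\mathbb E\|\Phi\|_2^4)^{1/2}+\frac1\rho\Big).$$
The fourth moments of the coordinates of $\Phi$ are bounded in terms of $D$. Therefore $(\mathbb E\|\Phi\|_2^4)^{1/2}=O(N)$, and we can fix a sample with $Z=o(1)$.

Let $W$ have rows $n^{-1/2}\Phi(x_i)^T$. Taking $\theta=0$ shows that $\|W^TW-I\|\le Z$. Thus $U=W(W^TW)^{-1/2}$ has orthonormal columns and $\|U-W\|=o(1)$.

*Step 3: the matrix.* Given a unit vector $a$, choose $\theta\ge0$ and $\omega:\mathbb R^d\to[0,1]$ such that $\mathbb E\omega=\rho$, $\omega=1$ where $Y_a^2>\theta$, and $\omega=0$ where $Y_a^2<\theta$. Define $h_a>0$ by
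$$h_a^2=\mathbb E\omega Y_a^2=\rho\theta+\mathbb E(Y_a^2-\theta)_+ .$$
Since $h_a\le1$, we have $\theta\le1/\rho$. Since $\omega Y_a/h_a\in\mathcal B$, we have $\max_{w\in\mathcal K}\langle a,w\rangle\ge h_a$. On the other hand, for every $s$-sparse unit vector $v$, (8) gives
$$\langle a,W^Tv\rangle^2\le\|Wa\|_{[s]}^2\le h_a^2+Z+\frac1{\rho n}.$$
This holds for all unit $a$. By separation, $W^Tv$ is within $o(1)$ of $\mathcal K$, uniformly in $v$. The same is then true of $U^Tv$.

The matrix $\widetilde G=\mu I+UKU^T$ is positive semidefinite. It annihilates the $d$ columns of $U$ that correspond to degree one. By (12), $|v^T\widetilde Gv-1|\le\delta+\varepsilon+o(1)$ for all $s$-sparse unit $v$. Hence $r_n(\rho,\delta+2\varepsilon)\ge d$ for large $n$. $\square$

*Proof of Theorem 2.* For the lower bound, take an admissible sequence and define $\Lambda H_l=\lambda_lH_l$. By (11), the compression of $\Lambda-I$ to the functions supported on any set of measure at most $\rho$ has norm at most $\delta$.

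Let $f(x)=x\mathbf 1_{|x|>t(\rho/2)}$, and partition $\mathbb R$ into $N=\lceil2/\rho\rceil$ sets $E_i$ of measure at most $\rho/2$. Since $\Lambda H_1=0$,
$$\tau(\rho/2)=|\langle f,(\Lambda-I)H_1\rangle|\le\delta\|f\|\sum_i\|H_1\mathbf 1_{E_i}\|\le\delta\sqrt{N\,\tau(\rho/2)}.$$
This proves the lower bound in (5).

For the upper bound, we replace the projection onto linear functions by a multiplier that also acts on higher degrees. This device is familiar from Pisier's work on $K$-convexity [18].

Let $n=2^d$, and identify $\mathbb R^n$ with the real functions on $\{-1,1\}^d$. For $0<c<1$, let $G$ multiply the Walsh functions of degree $l$ by
$$1-c^{\,l-1}\sin(\pi l/2).$$
Then $G$ is positive semidefinite and has nullity $d$. Moreover, $I-G=c^{-1}\operatorname{Im}T$, where $T$ is the operator in Lemma 3. For $s$-sparse $f$, with norms taken under the uniform measure, Lemma 3 and Hölder's inequality give
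$$|\langle f,(G-I)f\rangle|\le c^{-1}\|f\|_{1+c^2}^2\le c^{-1}\Big(\frac sn\Big)^{\frac{1-c^2}{1+c^2}}\|f\|_2^2\le c^{-1}\Big(\frac sn\Big)^{1-2c^2}\|f\|_2^2.$$
Choose $c^2=1/(4\ln(1/\rho))$ and let $d\to\infty$. This proves the upper bound in (5).

Finally, the Gaussian tail estimate gives $\tau(\rho)\sim\rho t^2\sim2\rho\ln(1/\rho)$ as $\rho\to0$. The asymptotic statements follow. $\square$

### C. Proof of Theorem 3

Lemma 6 is unavailable when the nullity grows slowly. We will instead prove $\sum_Jb_l\le0$ by adding up instances of the upper bound in (11).

Assume $\rho\ge0.48$. Since $\mathbb P(|g|>1/\sqrt2)=0.4795\ldots$, we have $t\le1/\sqrt2$. For odd $l$, put $c_l=H_l'(0)$. These numbers satisfy
$$c_1^2=1,\qquad c_{l+2}^2=\frac{l+2}{l+1}\,c_l^2. \tag{13}$$

Let $\mathcal F$ be the space of odd $f\in L^2(\gamma)$ that vanish on $[-\sqrt2,\sqrt2]$ and have $\hat f(1)=0$. Let $V$ be the closure in $\ell^2(J)$ of
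$$\{(\hat f(l)/c_l)_{l\in J}:\ f\in\mathcal F\},$$
and let $P$ be the orthogonal projector onto $V$. The next two lemmas are proved in Appendices A and B.

**Lemma 7.** *For $f\in\mathcal F$, the function $\sum_{l\in J}c_l^{-1}\hat f(l)\hat z(l)H_l$ vanishes almost everywhere on $[-t,t]$.*

**Lemma 8.** *For every $j\in J$, we have $P_{jj}\ge\kappa:=20/39$.*

The following is an infinite-dimensional form of the coherence criterion of Saunderson, Chandrasekaran, Parrilo and Willsky [19]. It uses only that $\kappa>1/2$.

**Lemma 9.** *There are numbers $a_j\ge0$ such that $\sum_{j\in J}a_jP_{lj}^2=1$ for all $l\in J$.*

*Proof.* Since $P^2=P$ and $P_{ll}\ge\kappa>1/2$,
$$\sum_{j\ne l}\frac{P_{lj}^2}{P_{jj}^2}\le\frac{P_{ll}(1-P_{ll})}{\kappa^2}\le\frac{1-\kappa}{\kappa}<1.$$
Hence the map
$$u\longmapsto\Big(1-\sum_{j\ne l}u_jP_{lj}^2/P_{jj}^2\Big)_{l\in J}$$
is a contraction of $[0,1]^J$ into itself in the supremum norm. Take its fixed point $u$ and set $a_j=u_j/P_{jj}^2$. $\square$

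*Proof of Theorem 3.* Consider any admissible sequence. The functions in Lemma 7 are supported on $\{|x|>t\}$, which has measure $\rho$. The upper bound in (11), extended by continuity, therefore gives
$$\sum_{l\in J}b_lv_l^2\le0\qquad(v\in V).$$
Apply this to the columns of $P$ and use Lemma 9:
$$\sum_{l\in J}b_l=\sum_{j\in J}a_j\sum_{l\in J}b_lP_{lj}^2\le0.$$
The interchange is valid because $\sum_l|b_l|<\infty$. Lemma 5 now gives $\delta\ge\Delta(\rho)$. Thus $\Delta_0(\rho)\ge\Delta(\rho)$, and Theorem 1(a) gives the reverse inequality. $\square$

## IV. Summary and Future Work

At a fixed ratio $\rho=2k/n$, the explicit value $\Delta(\rho)$ is the RIC threshold for saving a fraction of the measurements. When $n\le4k$, only boundedly many measurements can be saved below it. When $n/k$ is large, matrices that are not tight frames can save a power of $n$ well below it.

Several points remain open. Our proof of Corollary 1 uses compactness and gives no numerical value for $C(\delta)$. We have not treated the case in which $\delta$ equals a threshold. We also do not know the exact growth of $r_n$ in the intermediate regime, or the full set of ratios $\rho$ for which that regime is empty.

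## Appendix A. Proof of Lemma 7

We use the classical link between products of eigenfunctions and the wave equation; see [20]. The functions $\psi_l(x)=H_l(x)e^{-x^2/4}$ satisfy
$$\psi_l''=\Big(\frac{x^2}4-l-\frac12\Big)\psi_l. \tag{14}$$
With sums over $l\in J$, $l\le L$, put
$$u_L(x,y)=\sum c_l^{-1}\hat f(l)\psi_l(x)\psi_l(y),\qquad v_L(x)=\sum\hat f(l)\psi_l(x).$$
Then
$$(\partial_y^2-\partial_x^2)u_L=\frac{y^2-x^2}{4}\,u_L,\qquad u_L(x,0)=0,\qquad\partial_yu_L(x,0)=v_L(x).$$

The triangle $\Omega=\{y\ge0,\ |x|+y\le\sqrt2\}$ has area $2$ and contains the domain of dependence of each of its points. On $\Omega$ we have $|y^2-x^2|/4\le1/2$. D'Alembert's formula gives
$$\sup_\Omega|u_L|\le\frac12\int_{-\sqrt2}^{\sqrt2}|v_L|\,dx+\frac12\cdot2\cdot\frac12\,\sup_\Omega|u_L|.$$
The integral tends to zero, because the Hermite series of $f$ converges in $L^2(\gamma)$ and $f=0$ on this interval. Since $u_L$ is odd in $y$ and $2t\le\sqrt2$, it follows that $u_L\to0$ uniformly on $[-t,t]^2$.

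Multiply $u_L$ by $e^{(x^2+y^2)/4}z(y)$ and integrate against $\gamma(dy)$. This shows that the partial sums of the series in the lemma tend to zero on $[-t,t]$. The series converges in $L^2(\gamma)$ because $|c_l|\ge1$, so its sum vanishes there. $\square$

## Appendix B. Proof of Lemma 8

Put $\beta_j=\int_{-\sqrt2}^{\sqrt2}H_j^2\,d\gamma$. Integration by parts gives
$$\beta_1=\operatorname{erf}(1)-\frac{2}{e\sqrt\pi}<0.428,\qquad\beta_3=\operatorname{erf}(1)-\frac{8}{3e\sqrt\pi}<0.290.$$

Fix $j\in J$, and let $f$ be the orthogonal projection of $H_j$ onto $\mathcal F$. It is obtained by restricting $H_j$ to $\{|x|>\sqrt2\}$ and removing the component along the restriction of $H_1$. Since $H_j\perp H_1$, Cauchy–Schwarz gives
$$e_j:=\|H_j-f\|^2=\beta_j+\frac{\big(\int_{-\sqrt2}^{\sqrt2}H_1H_j\,d\gamma\big)^2}{1-\beta_1}\le\frac{\beta_j}{1-\beta_1}\le\frac{\beta_j}{0.572}. \tag{15}$$
Also $\hat f(j)=\|f\|^2=1-e_j$, so $\sum_{l\ne j}\hat f(l)^2=e_j(1-e_j)$. The bounds below show that $e_j<1$. The vector $v=(\hat f(l)/c_l)\in V$ therefore satisfies
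$$\frac{\sum_{l\ne j}v_l^2}{v_j^2}\le\frac{e_j}{1-e_j}\cdot\frac{c_j^2}{\min_{l\in J\setminus\{j\}}c_l^2}. \tag{16}$$
Since $P_{jj}\ge v_j^2/\|v\|_2^2$, it suffices to bound the right side by $0.95$. By (13), $c_l^2$ is increasing, $c_3^2=3/2$ and $c_5^2=15/8$.

For $j=3$, (15) gives $e_3<0.51$. So the right side of (16) is at most $\frac{0.51}{0.49}\cdot\frac45<0.84$.

For $j\ge5$, let $w(x)=j+\frac12-\frac{x^2}4$, which is at least $j$ on $[0,\sqrt2]$. By (14), the function $E=\psi_j'^2+w\psi_j^2$ satisfies
$$E'=w'\psi_j^2\le0,\qquad(\psi_j\psi_j')'=E-2w\psi_j^2$$
on this interval. Hence $E\le c_j^2$ and $|\psi_j\psi_j'|\le c_j^2/(2\sqrt j)$ there. Integrating the second identity gives
$$\beta_j=\frac{2}{\sqrt{2\pi}}\int_0^{\sqrt2}\psi_j^2\,dx\le\frac{c_j^2}{j\sqrt{2\pi}}\Big(\sqrt2+\frac1{2\sqrt j}\Big)\le0.654\,\frac{c_j^2}{j}.$$

By (13), both $c_j^2/j$ and $c_j^4/j$ decrease along the odd integers. Their values at $j=5$ are $3/8$ and $45/64$. Thus (15) yields $e_j\le0.429$ and $e_jc_j^2\le0.805$. The right side of (16) is at most
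$$\frac{0.805}{0.571\times1.5}<0.95 .\qquad\square$$
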